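# A short proof of the transition pruning theorem for Büchi and finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clemente and Mayr gave four rules, based on simulation and trace inclusion, for deleting many transitions of a nondeterministic Büchi automaton (NBA) or finite automaton (NFA) at once without changing its language. We derive all four rules, for both kinds of automata and under the original hypotheses, from one lemma about a single step of the subset construction. The proof selects one maximal transition, and it never orders or repairs runs.

We also show that their additional rule, which combines ordinary pruning with pruning by transient transitions, is false as stated. It becomes correct when the transient transitions are required to survive the ordinary pruning.

## 1. Introduction

Nondeterministic automata are commonly reduced in size before an expensive operation, such as a language inclusion test. One way to do this is *transition pruning*: a transition is deleted when another one with the same label has a better source and a better target. States are compared in the original automaton, and all deletions happen together. Correctness is therefore not obvious, since the reason for deleting one transition may depend on another that is also deleted.

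### 1.1. The pruning theorem

The main results of Clemente and Mayr [5, Sec. 5] are the four pruning rules of Table 1, which we jointly call the *pruning theorem*. They extend the removal of 'little brothers' by Bustan and Grumberg [3]. In $P(R_b,R_f)$, sources are compared by $R_b$ and targets by $R_f$. Square symbols are simulations and round symbols are trace inclusions.

| | rule | NBA, in [5] | NFA, in [5] |
|---|---|---|---|
| (a) | $P(\mathit{id},R)$, for a strict partial order $R$ contained in $\subseteq^{\mathsf{fw}}$ | Thm. 5.3 | Thm. 5.8 |
| (b) | $P(R,\mathit{id})$, for a strict partial order $R$ contained in $\subseteq^{\mathsf{bw}}$ | Thm. 5.4 | Thm. 5.9 |
| (c) | $P(\sqsubset^{\mathsf{bw}},\subseteq^{\mathsf{fw}})$ | Thm. 5.5 | Thm. 5.10 |
| (d) | $P(\subseteq^{\mathsf{bw}},\sqsubset^{\mathsf{fw}})$ | Thm. 5.6 | Thm. 5.11 |

*Table 1. The eight statements covered by Theorem 3.1.*

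These rules give every positive entry of the classification in [5, Table 2]. Its negative entries are explicit examples, which we do not revisit. We prove the eight statements together, using no outside result except König's Lemma.

### 1.2. Earlier proofs

The proofs in [5] and in its conference version [4] treat the four rules separately. Each defines a notion of a trace that is good for $i$ steps, and shows how to repair an infinite trace to gain one more step. A repair can spoil the earlier steps. For (d), this leads to a family of preorders on traces and to two uses of the induction hypothesis in each step.

Almeida, Holík and Mayr [2] prove analogues for finite trees. For the analogue of (c) they take a run that is maximal in a suitable order on runs [2, Thm. 3]. This is the shortest earlier argument for (c) or (d) that we know. For the analogue of (d) they again repair runs inductively [2, Thm. 4].

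Our proof works with sets of states, and it is simpler in three respects.

- The only choice is that of a maximal element in a finite set of transitions. It is made in the original automaton, before passing to the pruned one, so nothing has to be repaired afterwards.
- Rules (a) and (b) need no argument of their own, because the identity is a simulation.
- The same lemma handles both directions, even on infinite words.

Several ingredients come from earlier work. Our invariant is a version, for sets of states, of property (PP) in the proof of [5, Thm. 5.6] and property (C) in the proof of [2, Thm. 4]. Fixing the accepting positions of one trace and applying König's Lemma is taken from [4, 5]. Comparing sets of states up to simulation is familiar from determinization and antichain algorithms [1, 6, 7].

### 1.3. Transient transitions

A supplementary result, [5, Thm. 5.7], combines rule (a) with a rule of Somenzi and Bloem [8] for transitions that cannot be taken twice. We give a counterexample to this combination and prove a corrected version. The corrected version includes the rule for transient transitions that is listed in the reduction algorithm of [5, Sec. 7.1].

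**Outline of the paper.** Sec. 2 fixes the notation. Sec. 3 contains the whole proof of the pruning theorem. Sec. 4 deals with transient transitions, and Sec. 5 concludes.

## 2. Preliminaries

An *automaton* $\mathcal A=(\Sigma,Q,I,F,\delta)$ has a finite alphabet $\Sigma$, a finite set of states $Q$, initial and accepting states $I,F\subseteq Q$, and transitions $\delta\subseteq Q\times\Sigma\times Q$. A *trace* is a finite or infinite path. It is *initial* if it starts in $I$, and *fair* if it visits $F$ infinitely often. The language $\mathcal L(\mathcal A)$ of an NBA consists of the labels of its initial fair traces. That of an NFA consists of the labels of its finite traces from $I$ to $F$. We write $\delta(S,a)$ and $\delta^{-1}(S,a)$ for the sets of $a$-successors and $a$-predecessors of $S\subseteq Q$.

A set $S$ is *$R$-closed* if $p\in S$ and $p\mathrel R q$ imply $q\in S$. Relations are composed from left to right. The strict part of a preorder $\sqsubseteq$ is written $\sqsubset$, and likewise for $\subseteq$ and $\subset$.

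**Simulations.** A *forward simulation* is a preorder $\preceq$ on $Q$ such that $F$ is $\preceq$-closed and

$$
p\preceq p' \text{ and } (p,a,q)\in\delta \quad\Longrightarrow\quad (p',a,q')\in\delta \text{ for some } q'\succeq q. \tag{1}
$$

A *backward simulation* is a preorder $\preceq$ that satisfies (1) for the reversed transitions and for which $I$ is $\preceq$-closed. On NBA, $F$ must be $\preceq$-closed as well. The identity $\mathit{id}$ is a simulation of both kinds. The largest ones are denoted by $\sqsubseteq^{\mathsf{fw}}$ and $\sqsubseteq^{\mathsf{bw}}$.

**Trace inclusions.** A trace $\pi'$ *matches* a trace $\pi$ if it reads the same word and is in $F$ at every position where $\pi$ is. On NBA:

- $p\subseteq^{\mathsf{fw}}q$ if every infinite trace from $p$ is matched by one from $q$.
- $p\subseteq^{\mathsf{bw}}q$ if every finite trace from $I$ to $p$ is matched by one from $I$ to $q$.

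On NFA:

- $p\subseteq^{\mathsf{fw}}q$ if every word leading from $p$ to $F$ also leads from $q$ to $F$.
- $p\subseteq^{\mathsf{bw}}q$ if every word leading from $I$ to $p$ also leads from $I$ to $q$.

These are the relations of [5], where the simulations are defined by the equivalent games and the NBA versions carry the superscripts $\mathsf{di}$ and $\mathsf{bw\text{-}di}$. Automata in [5] are assumed *complete*: each state has a successor and a predecessor for each letter. Our proofs do not need this assumption.

## 3. Transition pruning

Let $D\subseteq\delta\times\delta$. A transition $t$ *survives* $D$ if there is no $t'$ with $t\mathrel D t'$. Keeping only the surviving transitions gives the automaton $\mathit{Prune}(\mathcal A,D)$, whose language is clearly contained in $\mathcal L(\mathcal A)$. If the two languages are equal, then $D$ is *good for pruning* (GFP). For relations $R_b,R_f$ on $Q$, let

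$$
P(R_b,R_f)=\{((p,a,q),(p',a,q'))\in\delta\times\delta \mid p\mathrel{R_b}p' \text{ and } q\mathrel{R_f}q'\}.
$$

**Theorem 3.1** (Clemente and Mayr [5]). *The relations (a)–(d) of Table 1 are GFP on every NBA and on every NFA.*

All four are instances of the following criterion.

**Theorem 3.2.** *Let $\mathcal A$ be an NBA or an NFA, and suppose that either*

- **(F)** *$\preceq$ is a forward simulation and $D\subseteq P(\subseteq^{\mathsf{bw}},\preceq)$, or*
- **(B)** *$\preceq$ is a backward simulation and $D\subseteq P(\preceq,\subseteq^{\mathsf{fw}})$.*

*If $P(\preceq,\preceq)\circ D$ is acyclic, then $D$ is GFP.*

*Proof of Theorem 3.1 from Theorem 3.2.* For (a) use (B), and for (b) use (F), both with the simulation $\mathit{id}$. The composition is then $D$ itself, a strict partial order. For (c) use (B) with $\sqsubseteq^{\mathsf{bw}}$: each step of the composition strictly increases the source. For (d) use (F) with $\sqsubseteq^{\mathsf{fw}}$: each step strictly increases the target. ∎

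We now prove Theorem 3.2. Let $\delta'$ be the set of transitions that survive $D$, and let $\mathcal B=\mathit{Prune}(\mathcal A,D)$.

### 3.1. One step of the subset construction

A set $S'$ *covers* $S$ if $S'\subseteq S$ and for every $p\in S$ there is $p'\in S'$ with $p\preceq p'$.

**Lemma 3.3.** *Let $\preceq$ be a preorder satisfying (1), and let $R$ be any relation on $Q$. Suppose that $D\subseteq P(R,\preceq)$ and that $P(\preceq,\preceq)\circ D$ is acyclic. If $S$ is $R$-closed and $S'$ covers $S$, then $\delta'(S',a)$ covers $\delta(S,a)$ for every letter $a$.*

*Proof.* Clearly $\delta'(S',a)\subseteq\delta(S,a)$. Given $r\in\delta(S,a)$, the set

$$
T=\{(p,a,q)\in\delta \mid p\in S,\ r\preceq q\}
$$

is finite and nonempty. By acyclicity, some $t=(p,a,q)\in T$ has no $(P(\preceq,\preceq)\circ D)$-successor in $T$. Take $p'\in S'$ with $p\preceq p'$. By (1), there is a transition $t'=(p',a,q')$ with $q\preceq q'$.

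Suppose that $t'\mathrel D t''$. The source of $t''$ is in $S$, because $S$ is $R$-closed, and its target is $\succeq q'\succeq r$. Thus $t''\in T$, against the choice of $t$. Hence $t'$ survives, and $r\preceq q'\in\delta'(S',a)$. ∎

The lemma does not mention $I$ or $F$. In case (F) we apply it with $\subseteq^{\mathsf{bw}}$ as $R$. In case (B) we apply it to the reversed transitions, with $\subseteq^{\mathsf{fw}}$ as $R$. Reversal only swaps the two arguments of $P$, so the hypotheses hold there too.

### 3.2. Pruning NBA

*Proof of Theorem 3.2 for NBA.* Let $q_0\xrightarrow{a_0}q_1\xrightarrow{a_1}\cdots$ be an initial fair trace of $\mathcal A$ on a word $w$. Put $C_i=F$ if $q_i\in F$, and $C_i=Q$ otherwise. Each $C_i$ is $\preceq$-closed, so

$$
S' \text{ covers } S \quad\Longrightarrow\quad S'\cap C_i \text{ covers } S\cap C_i. \tag{2}
$$

Call a finite or infinite trace $p_i\xrightarrow{a_i}p_{i+1}\xrightarrow{a_{i+1}}\cdots$ *timely* if $p_j\in C_j$ for each of its indices $j$. It suffices to find, for every $n$, a timely initial trace $p_0\cdots p_n$ in $\mathcal B$. König's Lemma then gives an infinite one, which is fair, and so $w\in\mathcal L(\mathcal B)$.

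*Case (F).* Let $X_i$ be the set of last states of the timely initial traces $p_0\cdots p_i$ of $\mathcal A$. It contains $q_i$, and it is $\subseteq^{\mathsf{bw}}$-closed by the definition of $\subseteq^{\mathsf{bw}}$. Let $X_i'$ be the corresponding set for $\mathcal B$. Then $X_0'=X_0$ and

$$
X_{i+1}=\delta(X_i,a_i)\cap C_{i+1},\qquad X'_{i+1}=\delta'(X'_i,a_i)\cap C_{i+1}.
$$

By Lemma 3.3, (2) and induction, $X_n'$ covers $X_n$. So $X_n'$ is nonempty, as required.

*Case (B).* Let $Y_i$ be the set of first states of the infinite timely traces $p_ip_{i+1}\cdots$ of $\mathcal A$. It contains $q_i$, and it is $\subseteq^{\mathsf{fw}}$-closed by the definition of $\subseteq^{\mathsf{fw}}$. These sets satisfy the left equation below. Put $Y_n'=Y_n$, and define $Y_i'$ for $i<n$ by the right one:

$$
Y_i=\delta^{-1}(Y_{i+1},a_i)\cap C_i,\qquad Y'_i=(\delta')^{-1}(Y'_{i+1},a_i)\cap C_i.
$$

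By Lemma 3.3 for the reversed transitions, (2) and downward induction, $Y_0'$ covers $Y_0$. So there is $p_0\in Y_0'$ with $q_0\preceq p_0$. This state is initial, since $I$ is $\preceq$-closed. By the definition of the sets $Y_i'$, it starts a timely trace $p_0\cdots p_n$ of $\mathcal B$. ∎

### 3.3. Pruning NFA

*Proof of Theorem 3.2 for NFA.* In case (F), the set $\delta(I,u)$ of states reached by a word $u$ is $\subseteq^{\mathsf{bw}}$-closed. By Lemma 3.3 and induction on $u$, it is covered by $\delta'(I,u)$. Since $F$ is $\preceq$-closed, if the first set meets $F$ then so does the second. Case (B) is case (F) for the automaton with reversed transitions and with $I$ and $F$ exchanged. ∎

## 4. Pruning w.r.t. transient transitions

In this section $\mathcal A$ is an NBA. A transition is *transient* if no trace of $\mathcal A$ uses it twice. Let $\mathcal L(q)$ be the language accepted from state $q$, and write $p\subseteq^{\mathsf f}q$ if $\mathcal L(p)\subseteq\mathcal L(q)$. Let $P_t(\mathit{id},R)$ consist of the pairs $(t,t')\in P(\mathit{id},R)$ in which $t'$ is transient. According to [5, Thm. 5.7], the relation

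$$
R_t=P(\mathit{id},\subset^{\mathsf{fw}})\cup P_t(\mathit{id},\subset^{\mathsf f})
$$

is always GFP. However, the first part can delete the transient transition on which the second part relies.

**Proposition 4.1.** *There is a complete NBA on which $R_t$ is not GFP.*

*Proof.* Take states $p,q,f$ with $I=\{p\}$, $F=\{f\}$ and transitions

$$
p\xrightarrow{a,b}p,\qquad p\xrightarrow{a}q,\qquad p\xrightarrow{a}f,\qquad q\xrightarrow{b}q,\qquad q\xrightarrow{a}f,\qquad f\xrightarrow{a}f.
$$

To make the automaton complete, add states $y,z\notin I\cup F$, each with loops on both letters, and transitions $y\xrightarrow{b}f\xrightarrow{b}z$. Then

$$
\mathcal L(f)=\{a^\omega\}\ \subsetneq\ \mathcal L(q)=b^*a^\omega\ \subsetneq\ \mathcal L(p)=\{a,b\}^*a^\omega.
$$

The transition $(p,a,q)$ is transient and $f\subset^{\mathsf f}q$, so $(p,a,f)$ is deleted. Replacing $q$ by $p$ throughout a trace from $q$ gives a matching trace from $p$. Since $\mathcal L(p)\not\subseteq\mathcal L(q)$, we get $q\subset^{\mathsf{fw}}p$, so $(p,a,q)$ is deleted in favor of $(p,a,p)$. Now $f$ is unreachable, and the language has become empty. ∎

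It is enough to require that the transient transition survives the first part.

**Theorem 4.2.** *Let $R$ and $R'$ be strict partial orders contained in $\subseteq^{\mathsf{fw}}$ and $\subseteq^{\mathsf f}$, respectively. Then the following relation is GFP on NBA:*

$$
D=P(\mathit{id},R)\ \cup\ \{(t,t')\in P_t(\mathit{id},R') \mid t' \text{ survives } P(\mathit{id},R)\}.
$$

*Proof.* Let $\mathcal A_1=\mathit{Prune}(\mathcal A,P(\mathit{id},R))$, and let $\mathcal B=\mathit{Prune}(\mathcal A,D)$, which is a subautomaton of $\mathcal A_1$. The relation $\subseteq^{\mathsf{fw}}$ does not depend on $I$. So rule (a), applied with each single state as the initial one, shows that every state has the same language in $\mathcal A_1$ as in $\mathcal A$.

Let $(p,a,r)$ be in $\mathcal A_1$ but not in $\mathcal B$. Then $\mathcal A_1$ contains a transient transition $(p,a,r')$ with $r\mathrel{R'}r'$. Choose such an $r'$ to be $R'$-maximal. By transitivity, $(p,a,r')$ is in $\mathcal B$, and we call it the *substitute* of $(p,a,r)$.

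Let $w\in\mathcal L(\mathcal A)=\mathcal L(\mathcal A_1)$. Choose an initial fair trace of $\mathcal A_1$ on $w$, together with a finite prefix lying in $\mathcal B$, so that the prefix has as many transient transitions as possible. This number is at most $|\delta|$. Suppose that the trace has a transition outside $\mathcal B$. Replace the first one, $(p,a,r)$, by its substitute $(p,a,r')$. Since $\mathcal L(r)\subseteq\mathcal L(r')$, we can continue from $r'$ with a fair trace of $\mathcal A_1$ on the rest of $w$. The new trace has a prefix in $\mathcal B$ with more transient transitions, a contradiction. Hence $w\in\mathcal L(\mathcal B)$. ∎

Taking $R=\emptyset$ shows that $P_t(\mathit{id},R')$ alone is GFP. This is essentially the rule of [8], and it is the form listed in [5, Sec. 7.1].

## 5. Conclusion and Future Work

The four pruning rules are correct for the same reason. Trace inclusion makes the sets of a subset construction upward closed, and pruning then preserves these sets up to simulation. The direction in which the construction runs is that of the simulation.

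For tree automata, the upward and downward directions are not symmetric [2]. We have not determined whether one lemma of this kind also yields all the pruning rules known for trees.
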